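\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Proposition}
\newtheorem{theo}{Theorem}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\T{^{\mathrm T}}
\newcommand\one{\mathbf{1}}
\newcommand\mI{\mathbf{I}}
\newcommand\mJ{\mathbf{J}}
\newcommand\mK{\mathbf{K}}
\newcommand\mL{\mathbf{L}}
\newcommand\mP{\mathbf{P}}
\newcommand\mR{\mathbf{R}}
\newcommand\mX{\mathbf{X}}
\newcommand\vc{\mathbf{c}}
\newcommand\vg{\mathbf{g}}
\newcommand\vp{\mathbf{p}}
\newcommand\vs{\mathbf{s}}
\newcommand\vu{\mathbf{u}}
\newcommand\vv{\mathbf{v}}
\newcommand\vw{\mathbf{w}}
\newcommand\vx{\mathbf{x}}
\newcommand\vz{\mathbf{z}}
\newcommand\vmu{\boldsymbol{\mu}}
\newcommand\vxi{\boldsymbol{\xi}}
\newcommand\En{\mathcal{E}}
\newcommand\B{\mathcal{B}}
\newcommand\Nb{\mathcal{N}}
\newcommand\Err{\mathrm{Err}}

\title{Fixed Poisson clocks are optimal up to a logarithm for equal-share Sum-Weight averaging on undirected networks}
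\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-Weight algorithms compute an average over a sensor network without feedback. We ask how much they can gain from managing the clocks of the sensors. We consider connected undirected networks of $N\geq3$ sensors, and all algorithms in which a broadcast gives the same non-negative share to every neighbor and each estimate is the quotient of the total sum and weight held. The cost of averaging is governed by the value $\B$ of a semidefinite program. For a relative accuracy $\varepsilon\leq N^{-3/2}/3$, every such algorithm needs $\B/(8\pi)$ broadcasts on some input, even with unlimited memory and a scheduler that sees all the values. Two variables per sensor and the best fixed Poisson clocks need $\Theta(\B\log(1/\varepsilon))$. The logarithmic gap is attained on complete graphs. We also determine the exact mean squared error exponent of every Sum-Weight algorithm whose update matrices are i.i.d.\ in a finite set, with positive diagonals and a primitive mean.
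\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless sensor network without a fusion center has to compute global quantities through local transmissions, and the number of transmissions is the main cost. The basic example is the average of the measurements. In \emph{Random Gossip}, neighbors average their estimates in pairs, and the best activation probabilities are given by a semidefinite program \cite{Boyd}. Each exchange, however, requires a reply.

The \emph{Sum-Weight} scheme \cite{Kempe,Benezit} needs no reply. Each sensor holds a sum and a weight, passes on parts of both, and uses their quotient as its estimate. Iutzeler, Ciblat and Hachem \cite{ICH} obtained an exponential error bound for this scheme and introduced \emph{BWGossip}, in which one transmission gives an equal share to all neighbors. They also proposed to drive the clock of each sensor by its weight, and observed a gain in simulations. They did not establish this gain, nor a rate for the mean squared error.

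Later work identified the almost sure rate for stationary updates \cite{GG} and gave computable bounds on it for independent or Markovian updates \cite{Ger,GK,GK2}. These results evaluate a given random schedule. Value-dependent schedules have been studied for pairwise gossip \cite{GGE}, and a quadratic lower bound is known on the line for smooth algorithms with one variable per sensor \cite{OT}. To our knowledge, the best performance that scheduling can give to broadcast Sum-Weight averaging on a general network was not known.

The goal of this paper is to determine it up to a logarithmic factor. We treat undirected networks and algorithms which, like BWGossip, broadcast equal non-negative shares and divide the total sum by the total weight. To each network we attach the value $\B$ of a semidefinite program. For relative accuracy $\varepsilon\leq N^{-3/2}/3$, we prove the following.
\begin{itemize}
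\item There is one input on which every such algorithm needs more than $\B/(8\pi)$ broadcasts. The schedule may depend on all the values, and memory and packet length are unlimited.
\item Fixed Poisson clocks, computed from the graph, reach this accuracy at every sensor in $O(\B\log(1/\varepsilon))$ broadcasts when each sender keeps half of its pair. No fixed clocks do better in order. With the shares of BWGossip, our bound has an additional factor logarithmic in the maximum degree.
\end{itemize}
For polynomially small $\varepsilon$, adaptivity therefore gains at most a factor $O(\log N)$. For a fourfold reduction of the energy defined below, it gains at most a constant factor. The choice of the fixed rates, in contrast, can gain a power of $N$. On random geometric graphs such as the main ones simulated in \cite{ICH}, we show that $\Omega(N^2/\log N)$ broadcasts are necessary even for a small constant accuracy. Finally, we find the exact mean squared error exponent under the assumptions of \cite{ICH}.

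Section~\ref{sec:model} describes the model. Section~\ref{sec:math} proves the lower bound and analyzes fixed clocks. Section~\ref{sec:algo} constructs the clocks and states their optimality. Section~\ref{sec:comp} compares the results with earlier work and gives the mean squared error exponent. Section~\ref{sec:ex} treats examples, and Section~\ref{sec:cl} concludes.

\section{Model and Assumptions}\label{sec:model}

\subsection{Network model}

The network is a connected undirected simple graph on a set $V$ of $N\geq3$ sensors. Sensor $i$ has neighborhood $\Nb_i$ and degree $d_i$, and the extreme degrees are $d_{min}$ and $d_{max}$. We write $\mL=\mathbf D-\mathbf A$ for the Laplacian, $\mL^+$ for its pseudo-inverse, $e_i$ for the canonical vectors and $\one$ for the vector of ones. Inequalities between vectors are elementwise. The measurements form the vector $\vx(0)$, with average $x_{ave}$. The time $t$ counts broadcasts.

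\subsection{Averaging algorithms}

\subsubsection{Class of equal-share algorithms}

Sensor $i$ starts with the pair $(x_i(0),1)$. It may store any number of pairs, split a pair into proportional non-negative parts, and add pairs together, all at no cost. In one broadcast, it gives up any collection of its pairs, and every neighbor receives the fraction $1/d_i$ of each of them.

Formally, let $\mP_{kj}(t)$ be the fraction of the initial pair of $k$ held by $j$ at time $t$. An \emph{execution} is any sequence of senders $i_t$ and vectors $\vc(t)$ such that $\mP(0)=\mI$ and
\begin{equation}\label{eq:exec}
\mP(t)=\mP(t-1)-\vc(t)e_{i_t}\T\mL,\qquad 0\leq d_{i_t}\vc(t)\leq\mP(t-1)e_{i_t}.
\end{equation}
The vector $\vc(t)$ describes what each neighbor receives. The matrices $\mP(t)$ are row-stochastic. The total sums, total weights and estimates are
\[
\vs(t)=\mP(t)\T\vx(0),\qquad \vw(t)=\mP(t)\T\one,\qquad x_i(t)=s_i(t)/w_i(t).
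\]
No restriction is placed on how the execution is chosen. The class contains the weight-driven clocks of \cite{ICH}, greedy and event-triggered schedules, and centralized schedules. It also contains simultaneous broadcasts, since a sensor can set aside what it has just received.

\subsubsection{Class of static rules}

A \emph{static rule} consists of a probability vector $\vp$ and shares $a_i\in[0,1/d_i]$. The senders are i.i.d.\ with law $\vp$, as happens with independent Poisson clocks of rates $Np_i$. Each sensor stores a single pair, and sender $i$ gives the fraction $a_i$ of it to every neighbor. Thus $\mP(t)=\mK_{i_1}\cdots\mK_{i_t}$ with
\[
\mK_i=\mI-a_ie_ie_i\T\mL .
\]
BWGossip is the rule $p_i=1/N$, $a_i=1/(d_i+1)$.

\subsection{Notations}

We set $\vz(t)=\vs(t)-x_{ave}\vw(t)$, which is orthogonal to $\one$, and
\[
\Err(t)=\max_{i:\,w_i(t)>0}|x_i(t)-x_{ave}| .
\]
As the weights sum to $N$, we have $\|\vz(t)\|_1\leq N\,\Err(t)$. The \emph{energy} of a vector $\vz\perp\one$ is $\En(\vz)=\vz\T\mL^+\vz$. It is the least sum of squares of a flow on the edges with divergence $\vz$.

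The central quantity of the paper is the value of the semidefinite program
\begin{equation}\label{eq:B}
\B=\min\Big\{\sum_id_iy_i\ :\ \mathbf y\geq0,\ \ \sum_iy_iz_i^2\geq\En(\vz)\ \text{ for all }\vz\perp\one\Big\}.
\end{equation}
For a probability vector $\vp$, define
\[
\gamma(\vp)=\min_{\vz\perp\one,\ \vz\neq0}\ \frac{\sum_ip_iz_i^2/d_i}{\En(\vz)} .
\]
Taking $p_i$ proportional to $d_iy_i$ shows that $\max_\vp\gamma(\vp)=1/\B$.

We compare two averaging times.
\begin{itemize}
\item $T_{opt}(\varepsilon)$ is the least $t$ such that, for each $\vx(0)$, some execution achieves $\Err(t)\leq\varepsilon\|\vx(0)\|_\infty$.
\item $T_{stat}(\varepsilon)$ is the least $t$ such that one static rule achieves $\E[\Err(t)^2]\leq\varepsilon^2\|\vx(0)\|_\infty^2$ for all $\vx(0)$.
\end{itemize}
A run of a static rule is an execution, so $T_{opt}(\varepsilon)\leq T_{stat}(\varepsilon)$.

\subsection{Assumptions on the static rules}

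The following conditions are used only for upper bounds.
\begin{description}
\item[{\bf(S1)}] $1/(2d_i)\leq a_i\leq1/(d_i+1)$ for every $i$.
\item[{\bf(S2)}] $p_i\geq1/(4N)$ and $p_i\geq p_k/(2d_k)$ for every $i$ and every $k\in\Nb_i$.
\end{description}
The second condition prevents a sensor from talking much more often than all its neighbors together. Under {\bf(S1)}, we set
\begin{equation}\label{eq:sigma}
\vartheta=\min_i(1-a_id_i)\in(0,1/2],\qquad\sigma=2400\log(1/\vartheta).
\end{equation}
Here $\vartheta$ is the smallest fraction kept by a sender. Numerical constants have not been optimized.

\section{Mathematical results}\label{sec:math}

\subsection{Preliminary results}

For $\vz\perp\one$ and any real $q$, expanding the square gives
\begin{equation}\label{eq:step}
\En(\vz-q\mL e_i)=\En(\vz)-2qz_i+d_iq^2 .
\end{equation}
The choice $q=z_i/d_i$ shows that $z_i^2\leq d_i\En(\vz)$. Next, let $\vx\perp\one$ and $\vu=\mL^+\vx$. The squared differences of $\vu$ across the edges sum to $\En(\vx)$. The Cauchy--Schwarz inequality along a path gives $\max_iu_i-\min_iu_i\leq\sqrt{(N-1)\En(\vx)}$. Hence, for $\vz\perp\one$,
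\begin{equation}\label{eq:osc}
\vx\T\mL^+\vz\leq\tfrac12\sqrt{(N-1)\En(\vx)}\ \|\vz\|_1 .
\end{equation}

The first lemma extracts a hard input from the program (\ref{eq:B}). It uses the Gaussian rounding of Rietz \cite{Rietz} and Nesterov \cite{Nest}.

\begin{lemma}\label{lem:hard}
We have $\B\geq N-1$. Moreover, there is a vector $\vx^\star\perp\one$ such that $|x^\star_i|\leq\sqrt{d_i}$ for all $i$ and $\En(\vx^\star)\geq\B/(2\pi)$.
\end{lemma}

\begin{IEEEproof}
The program (\ref{eq:B}) is strictly feasible, so semidefinite duality gives
\[
\B=\max\{\mathrm{Trace}(\mL^+\mX)\ :\ \mX\succeq0,\ \mX\one=0,\ \mX_{ii}\leq d_i\text{ for all }i\}.
\]
The choice $\mX=\mL$ yields $\B\geq N-1$.

Let $\mX$ be optimal, let $\vg$ be a centered Gaussian vector with covariance $\mX$, and set $\xi_i=\sqrt{\mX_{ii}}\,\mathrm{sign}(g_i)$. Then $\E[\vxi\vg\T]=\sqrt{2/\pi}\,\mX$. The covariance of $\vxi-\sqrt{2/\pi}\,\vg$ is therefore $\E[\vxi\vxi\T]-(2/\pi)\mX$, so this matrix is positive semidefinite.

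Put $\mu_i=\sqrt{d_i}$ and $\mathbf\Pi=\mI-\vmu\one\T/(\one\T\vmu)$. The vector $\vx=\mathbf\Pi\vxi/2$ is orthogonal to $\one$, and $|x_i|\leq\mu_i$ because $|\xi_k|\leq\mu_k$ for all $k$. Since $\mathbf\Pi\mX\mathbf\Pi\T=\mX$, we get $\E[\En(\vx)]\geq\B/(2\pi)$. Some realization of $\vx$ has the required properties.
\end{IEEEproof}

\subsection{Analysis of an arbitrary execution}

A scheduler might try to gather much weight at a few sensors and then move it in few broadcasts. The next lemma limits this strategy. For instance, on a regular graph it implies that the broadcasts of any execution carry a weight of at most $2$ on average. The energy argument comes from work on controlled diffusion \cite{Overhang,FPR}; see Section~\ref{sec:diff}.

\begin{lemma}\label{lem:flow}
Consider any execution and any vector $\vmu\geq0$, and set $h_n=\vmu\T\vc(n)$. Then, for all $t$,
\[
\sum_{n=1}^td_{i_n}h_n^2\leq2\sum_{n=1}^t\mu_{i_n}h_n .
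\]
\end{lemma}

\begin{IEEEproof}
Let $\vv(n)=\mP(n)\T\vmu-\vmu$, which is orthogonal to $\one$, and write $i=i_n$. By (\ref{eq:exec}), we have $\vv(n)=\vv(n-1)-h_n\mL e_i$, with $h_n\geq0$ and $v_i(n-1)\geq d_ih_n-\mu_i$. Eq.~(\ref{eq:step}) then gives
\[
\En(\vv(n))\leq\En(\vv(n-1))-d_ih_n^2+2\mu_ih_n .
\]
Sum over $n$, and use $\vv(0)=0$ and $\En(\vv(t))\geq0$.
\end{IEEEproof}

\begin{result}\label{prop:conv}
If $\vx(0)\perp\one$ and $|x_i(0)|\leq\sqrt{d_i}$ for all $i$, then every execution satisfies
\[
\vx(0)\T\mL^+\vz(t)\geq\En(\vx(0))-2t .
\]
\end{result}

\begin{IEEEproof}
Apply Lemma~\ref{lem:flow} with $\mu_i=\sqrt{d_i}$, and set $b_n=\sqrt{d_{i_n}}\,h_n$. We obtain $(\sum_nb_n)^2\leq t\sum_nb_n^2\leq2t\sum_nb_n$, so $\sum_nb_n\leq2t$. As $x_{ave}=0$, Eq.~(\ref{eq:exec}) gives
\begin{equation}\label{eq:z}
\vz(t)=\vx(0)-\sum_{n=1}^tq_n\mL e_{i_n},\qquad q_n=\vx(0)\T\vc(n).
\end{equation}
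Since $\vc(n)\geq0$, we have $|q_n|\leq h_n$. Therefore
\[
\vx(0)\T\mL^+\vz(t)=\En(\vx(0))-\sum_nq_nx_{i_n}(0)\geq\En(\vx(0))-\sum_nb_n ,
\]
which proves the claim.
\end{IEEEproof}

\subsection{Analysis of a static rule}

The error of sensor $j$ is $z_j(t)/w_j(t)$. We study the numerator first.

\begin{lemma}\label{lem:stat}
Under {\bf(S1)}, every input satisfies $\E[\En(\vz(t))]\leq(1-\frac34\gamma(\vp))^t\,\En(\vz(0))$. Conversely, for every static rule there is an input $\vx(0)\neq0$ such that, for all $t$,
\[
\E[\Err(t)]\geq N^{-1}\mathrm e^{-2\gamma(\vp)t}\|\vx(0)\|_\infty .
\]
\end{lemma}

\begin{IEEEproof}
A broadcast by $i$ replaces $\vz$ with $\vz-a_iz_i\mL e_i$. By (\ref{eq:step}), the energy drops by $a_id_i(2-a_id_i)z_i^2/d_i$. Under {\bf(S1)} this is at least $\frac34z_i^2/d_i$, and averaging over $i$ proves the first claim.

Let $\mathbf W=\mathrm{diag}(p_ia_i)$, so that $\E[\vz(t)]=(\mI-\mL\mathbf W)^t\vz(0)$. On $\one^\perp$ with the energy inner product, $\mL\mathbf W$ is self-adjoint with quadratic form $\vz\T\mathbf W\vz$. Its least eigenvalue $\gamma'$ thus satisfies $0\leq\gamma'\leq\gamma(\vp)\leq1/\B\leq1/2$. Take a corresponding eigenvector as $\vx(0)$. Then $N\,\E[\Err(t)]\geq\|\E[\vz(t)]\|_\infty=(1-\gamma')^t\|\vx(0)\|_\infty$, and $1-\gamma'\geq\mathrm e^{-2\gamma(\vp)}$.
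\end{IEEEproof}

The denominator is harder. Following the weight along a single path gives a lower bound that is exponentially small in the diameter, which would cost a factor of the diameter in the averaging time. The next result avoids this loss, although degrees and clock rates may vary widely across the network.

\begin{result}\label{prop:w}
Under {\bf(S1)} and {\bf(S2)}, for every sensor $j$ and every $t$,
\[
\E\big[w_j(t)^{-1/\sigma}\big]\leq4N^3 .
\]
\end{result}

The proof is given in Appendix~\ref{anx:w}.

\subsection{Final results}

\subsubsection{Result on all equal-share algorithms}

\begin{theo}\label{theo:low}
On every connected undirected network with $N\geq3$, there is an input $\vx(0)\neq0$ with zero average such that every execution (\ref{eq:exec}) satisfies, for all $t\leq\B/(8\pi)$,
\[
\En(\vz(t))\geq\frac{\En(\vz(0))}4\qquad\text{and}\qquad\Err(t)>\frac{\|\vx(0)\|_\infty}{3N^{3/2}} .
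\]
\end{theo}

\begin{IEEEproof}
Take $\vx(0)=\vx^\star$ from Lemma~\ref{lem:hard}, and write $\En_0=\En(\vx^\star)$. Since $2t\leq\B/(4\pi)\leq\En_0/2$, Proposition~\ref{prop:conv} gives $\vx(0)\T\mL^+\vz(t)\geq\En_0/2$. The first claim follows from the Cauchy--Schwarz inequality. For the second, Eq.~(\ref{eq:osc}) and $\B\geq N-1$ yield
\[
N\,\Err(t)\geq\|\vz(t)\|_1\geq\sqrt{\En_0/(N-1)}\geq1/\sqrt{2\pi}>1/3 .
\]
Finally, $\|\vx(0)\|_\infty\leq\sqrt N$.
\end{IEEEproof}

\subsubsection{Result on static rules}

\begin{theo}\label{theo:up}
Under {\bf(S1)} and {\bf(S2)}, all weights are positive and, for every input and every $t$,
\[
\E\|\vx(t)-x_{ave}\one\|_2^2\leq8N^3\exp\Big(-\frac{3\gamma(\vp)t}{16\sigma}\Big)\|\vx(0)\|_\infty^2 .
\]
\end{theo}

\begin{IEEEproof}
The weights are positive because $\vartheta>0$. Assume $\|\vx(0)\|_\infty=1$. Then $\|\vz(0)\|_1\leq2N$, and (\ref{eq:osc}) gives $\En(\vz(0))\leq N^3$. By Lemma~\ref{lem:stat} and $z_j^2\leq d_j\En(\vz)$,
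\[
\E[z_j(t)^2]\leq N^4\mathrm e^{-3\gamma(\vp)t/4}.
\]
Each estimate is a convex combination of the measurements, so $|z_j(t)/w_j(t)|\leq2$. The Cauchy--Schwarz and Jensen inequalities now give
\[
\E\Big[\frac{z_j^2}{w_j^2}\Big]\leq4\,\E\Big[\Big|\frac{z_j}{w_j}\Big|^{\frac1{2\sigma}}\Big]
\leq4\big(\E[z_j^2]\big)^{\frac1{4\sigma}}\big(\E[w_j^{-1/\sigma}]\big)^{\frac12}
\leq8N^2\exp\Big(-\frac{3\gamma(\vp)t}{16\sigma}\Big),
\]
where we used Proposition~\ref{prop:w} and $\sigma\geq2$. It remains to sum over $j$.
\end{IEEEproof}

\section{Proposed algorithm}\label{sec:algo}

\subsection{Choice of the clocks}

We smooth the maximizer of $\gamma$ in order to guarantee {\bf(S2)}. Let $\mathbf y$ solve (\ref{eq:B}), and let $\vp^\star$ solve the linear system
\begin{equation}\label{eq:p}
p_i^\star=\frac{d_iy_i}{4\B}+\frac1{4N}+\frac12\sum_{k\in\Nb_i}\frac{p^\star_k}{d_k},\qquad i\in V.
\end{equation}
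The right-hand side maps probability vectors to probability vectors and is a contraction in $\ell^1$. Hence $\vp^\star$ exists, is unique, and is a probability vector. It satisfies {\bf(S2)}, and the first term ensures that $\gamma(\vp^\star)\geq1/(4\B)$.

The rates are computed once from the graph and do not depend on the measurements. Afterwards, sensor $i$ runs a Poisson clock of rate $Np_i^\star$. At each tick:
\begin{itemize}
\item it broadcasts $(s_i/(2d_i),\,w_i/(2d_i))$;
\item every neighbor adds this pair to its own;
\item sensor $i$ halves its own pair.
\end{itemize}

\subsection{Optimality}

\begin{theo}\label{theo:main}
There is an absolute constant $C$ such that, on every connected undirected network with $N\geq3$ and for every $0<\varepsilon\leq N^{-3/2}/3$,
\[
\frac{\B}{8\pi}\leq T_{opt}(\varepsilon)\leq T_{stat}(\varepsilon),\qquad
\frac\B6\log\frac1\varepsilon\leq T_{stat}(\varepsilon)\leq C\,\B\log\frac1\varepsilon .
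\]
The algorithm above attains the last bound. With the clocks $\vp^\star$ and the BWGossip shares $a_i=1/(d_i+1)$, the same accuracy is reached within $C\,\B\log(d_{max}+1)\log(1/\varepsilon)$ broadcasts.
\end{theo}

\begin{IEEEproof}
The lower bound on $T_{opt}$ is Theorem~\ref{theo:low}. By Lemma~\ref{lem:stat} and $\gamma(\vp)\leq1/\B$, any static rule needs $t\geq(\B/2)\log(1/(N\varepsilon))$. Since $N\leq\varepsilon^{-2/3}$, this is at least $(\B/6)\log(1/\varepsilon)$.

For the upper bounds, $8N^3\leq\varepsilon^{-2}$ and $\gamma(\vp^\star)\geq1/(4\B)$. By Theorem~\ref{theo:up}, any $t\geq86\,\sigma\B\log(1/\varepsilon)$ suffices. In (\ref{eq:sigma}), we have $\vartheta=1/2$ for the proposed shares and $\vartheta=1/(d_{max}+1)$ for those of BWGossip.
\end{IEEEproof}

For a fixed reduction of the energy, no logarithm appears. By Lemma~\ref{lem:stat}, the clocks $\vp^\star$ with either choice of shares divide the expected energy by more than $4$ within $8\B$ broadcasts. By Theorem~\ref{theo:low}, on the worst input no execution does so within $\B/(8\pi)$ broadcasts.

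\section{Comparison with existing works}\label{sec:comp}

\subsection{Comparison with the exponent of Iutzeler, Ciblat and Hachem}

In this subsection only, we use the general setting of \cite{ICH}, which allows directed links and unequal shares. There $\mP(t)=\mK(1)\cdots\mK(t)$. The $\mK(n)$ are i.i.d.\ in a finite set of row-stochastic matrices with positive diagonals, and $\E[\mK]$ is primitive. Let $\mJ=\one\one\T/N$, $\mathbf Q(t)=(\mI-\mJ)\mP(t)$, and
\[
\mR=\big((\mI-\mJ)\otimes(\mI-\mJ)\big)\,\E[\mK\otimes\mK].
\]
We use two facts from \cite{ICH}: $\E[\mathbf Q(t)\otimes\mathbf Q(t)]=\mR^t$ for $t\geq1$, and $\Err(t)$ is non-increasing. That paper bounds the squared error almost surely along a random subsequence, with exponent $\kappa=-\log\rho(\mR)$, where $\rho$ is the spectral radius.

The mean squared error also depends on how likely it is that nothing leaves some set of sensors. Define
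\[
\beta=\max_{\emptyset\neq S\subsetneq V}\Prob\big[\mK_{ij}=0\text{ for all }i\in S,\ j\notin S\big].
\]
For symmetric matrices, such a cut probability gives the exact rate of convergence in probability \cite{Bajovic}.

\begin{theo}\label{theo:mse}
In the setting of this subsection, let $\mathrm{MSE}(t)=\sup_{\|\vx(0)\|_2\leq1}\E\|\vx(t)-x_{ave}\one\|_2^2$. Then
\[
\lim_{t\to\infty}\mathrm{MSE}(t)^{1/t}=\max\{\rho(\mR),\beta\}.
\]
\end{theo}

\begin{IEEEproof}
Let $\Psi(t)=\|\mathbf Q(t)\|_F^2$. Its expectation is a sum of $N^2$ entries of $\mR^t$ and dominates the modulus of every entry. Hence $\E[\Psi(t)]^{1/t}\to\rho(\mR)$.

We have $\vz(t)=\mathbf Q(t)\T\vx(0)$ and $w_j(t)\leq N$. Averaging over the inputs $e_k$ gives $\mathrm{MSE}(t)\geq\E[\Psi(t)]/N^3$. Next, let $S$ attain $\beta$, and take $\vx(0)=e_k$ with $k\in S$. With probability at least $\beta^t$, the estimates outside $S$ are still zero at time $t$. So $\mathrm{MSE}(t)\geq\beta^t/N^2$, and the lower bound is proved.

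Fix $\zeta>\max\{\rho(\mR),\beta\}$. The support of a row of $\mP(t)$ never shrinks, so it grows fewer than $N$ times. While it differs from $V$, it stays unchanged at each step with conditional probability at most $\beta$. For $T>N$, the probability that $\mP(T)$ has a zero entry is thus at most $N\binom TN\beta^{T-N}$. Choose $T$ so that this is at most $\zeta^T$.

Cut the first $nT$ steps into $n=\lfloor t/T\rfloor$ blocks of length $T$. Let $k$ be the index of the last block whose product is a positive matrix, with $k=0$ if there is none. All weights at time $kT$ are at least $m^T$, where $m$ is the least positive entry of the update matrices. Therefore $\Err(t)^2\leq\Err(kT)^2\leq m^{-2T}\Psi(kT)$. For each fixed $k$, the later blocks are independent of $\Psi(kT)$, so
\[
\mathrm{MSE}(t)\leq Nm^{-2T}\sum_{k=0}^n\E[\Psi(kT)]\,\zeta^{(n-k)T}=O(t\zeta^t).
\]
Letting $\zeta$ decrease to $\max\{\rho(\mR),\beta\}$ concludes the proof.
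\end{IEEEproof}

Thus $\kappa$ is the mean squared error exponent exactly when $\beta\leq\rho(\mR)$. This can fail. The proof also applies to two sensors, and if $\mK$ equals $\mJ$ or $\left(\begin{smallmatrix}1&0\\1/2&1/2\end{smallmatrix}\right)$ with equal probabilities, then $\rho(\mR)=1/8$ and $\beta=1/2$.

For the BWGossip shares and the clocks $\vp^\star$, Lemma~\ref{lem:stat} gives $\rho(\mR)\leq1-3/(16\B)$. Moreover $\beta\leq1-1/(4N)$ and $N\leq3\B/2$. Together with the second part of Lemma~\ref{lem:stat}, this places the exponent between $1/(6\B)$ and $4/\B$. The factor $\log(d_{max}+1)$ of Theorem~\ref{theo:main} is therefore absent from the asymptotic rate.

\subsection{Comparison with optimized random sampling}

Semidefinite programs for sampling probabilities are known for pairwise gossip \cite{Boyd} and for randomized linear solvers \cite{GR}. The energy decrease in Lemma~\ref{lem:stat} is also a known mechanism: it appears for the transposed dynamics, called the smoothing or asynchronous DeGroot process \cite{BB,EPP}. These arguments concern i.i.d.\ schedules and linear quantities. Theorem~\ref{theo:low} shows that the value of the program limits all equal-share algorithms, and Proposition~\ref{prop:w} transfers the upper bound to the quotients that the sensors actually use.

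\subsection{Comparison with controlled diffusion}\label{sec:diff}

Paterson \emph{et al.} \cite{Overhang} on the line, and Florescu, Peres and R\'acz \cite{FPR} on $\mathbb Z^d$ and other graph families, count the moves needed to carry mass from one point to a given distance. Their lattice lower bounds combine a potential energy with the Cauchy--Schwarz inequality, and Lemma~\ref{lem:flow} adapts that idea. The additional step here is to dominate a signed input by the mass $\mu_i=\sqrt{d_i}$. This domination corresponds to the diagonal constraint in the dual of (\ref{eq:B}), which is why the two bounds meet on every graph.

\section{Examples}\label{sec:ex}

\subsection{Symmetric networks}

For uniform clocks, $\gamma(\vp)=\lambda_2/N$, where $\lambda_2$ is the spectral gap of the simple random walk. As $\gamma$ is concave and invariant under automorphisms, uniform clocks maximize it on vertex-transitive graphs, and there $\B=N/\lambda_2$. This gives $\B=\Theta(N^3)$ on the ring and $\B=\Theta(N^2)$ on the square torus.

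On the complete graph, $\B=N-1$. The execution $i_t=t$, $\vc(t)=e_t/N$ gives $\mP(N)=\mJ$, so $T_{opt}(\varepsilon)\leq N$ for all $\varepsilon$. The factor $\log(1/\varepsilon)$ between the two averaging times is therefore attained. In particular, Theorem~\ref{theo:low} cannot be turned into a bound on the asymptotic exponent of all executions.

\subsection{A network where the rates matter}

Attach a path of $\ell$ sensors to a clique of $n=N-\ell$ sensors, with $\ell$ even and of order $N^{1/3}$. Routing the charges of the path to the clique shows that
\[
\En(\vz)\leq\Big(\ell^2+\frac{2\ell}n\Big)\sum_{i\in\text{path}}z_i^2+\frac2n\sum_{i\in\text{clique}}z_i^2 ,
\]
so $\B=O(N)$. The vector equal to $+1$ and $-1$ on the two halves of the path, and to $0$ on the clique, has energy of order $\ell^3$. Uniform clocks thus have $\gamma(\vp)=O(N^{-5/3})$. For $\varepsilon\leq N^{-3/2}/3$, they need $\Omega(N^{5/3}\log(1/\varepsilon))$ broadcasts by Lemma~\ref{lem:stat}, while the proposed algorithm needs $O(N\log(1/\varepsilon))$.

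\subsection{Random geometric graphs}

When the degrees are comparable, slowly varying inputs are hard even at constant accuracy.

\begin{result}\label{prop:smooth}
Let the input $\vx=\vx(0)\neq0$ satisfy $\vx\perp\one$ and $\|\vx\|_\infty\leq1$, and put $\lambda=\vx\T\mL\vx/\|\vx\|_2^2$. Every execution (\ref{eq:exec}) satisfies
\[
\Err(t)\geq\frac{\|\vx\|_2^2}{2N}-\frac{4\lambda t}{Nd_{min}} .
\]
\end{result}

\begin{IEEEproof}
Let $\vu=\lambda(\lambda\mI+\mL)^{-1}\vx$. The matrix $\lambda(\lambda\mI+\mL)^{-1}$ is stochastic, so $\|\vu\|_\infty\leq1$ and $\|\mL\vu\|_\infty=\lambda\|\vx-\vu\|_\infty\leq2\lambda$. Jensen's inequality in an eigenbasis of $\mL$ gives $\vu\T\vx\geq\|\vx\|_2^2/2$. Lemma~\ref{lem:flow} with $\vmu=\one$ and the Cauchy--Schwarz inequality give $\sum_n|q_n|\leq\sum_nh_n\leq2t/d_{min}$ in (\ref{eq:z}). Hence $N\,\Err(t)\geq\vu\T\vz(t)\geq\|\vx\|_2^2/2-4\lambda t/d_{min}$.
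\end{IEEEproof}

Place the sensors independently and uniformly in the unit square, with radio range $r=\sqrt{r_0\log N/N}$ for a fixed $r_0\geq2$. Let $\vx$ be the vector of centered abscissas. With probability tending to one, the graph is connected, $\|\vx\|_2^2\geq N/13$, and $d_{max}/d_{min}$ is bounded by a constant (by Chernoff bounds). Since $\vx\T\mL\vx\leq r^2Nd_{max}/2$, Proposition~\ref{prop:smooth} gives
\[
\Err(t)\geq\frac1{26}-26\,\frac{d_{max}}{d_{min}}\,\frac{r^2t}N .
\]
Every equal-share algorithm therefore needs $\Omega(N/r^2)=\Omega(N^2/\log N)$ broadcasts to reach the error $1/50$. This is also the order of the relaxation time of Random Gossip on these graphs \cite{Boyd}. No clock management can take BWGossip below it.

\section{Conclusion}\label{sec:cl}

On an undirected network, one semidefinite program determines the cost of equal-share Sum-Weight averaging to an accuracy $\varepsilon\leq N^{-3/2}/3$, up to a factor $\log(1/\varepsilon)$. Two variables and fixed Poisson clocks achieve this cost. The lower bound relies on two-way links, on equal non-negative shares, and on the quotient of totals as the estimate. A larger gain requires giving up one of these, as tree aggregation does by addressing its messages. We have not determined whether the factor $\log(d_{max}+1)$ is needed in the finite-time bound for the BWGossip shares.

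\appendices

\section{Proof of Proposition~\ref{prop:w}}\label{anx:w}

\subsection{Reduction to a one-step inequality}

As the senders are i.i.d., the column $\mP(t)e_j$ has the same law as $\vg(t)=\mK_{i_t}\cdots\mK_{i_1}e_j$. So $w_j(t)$ has the law of $\one\T\vg(t)$. The vector $\vg(t)$ is non-negative and nonzero. Set
\[
f_i=g_i^{1/\sigma},\qquad m_i=\frac1{p_ia_i},\qquad Z=\sum_im_if_i .
\]
We shall prove that $1/Z$ is a supermartingale. Since $Z\leq(\one\T\vg)^{1/\sigma}\sum_im_i$ and $2\leq m_i\leq8N^2$, this gives
\[
\E[w_j(t)^{-1/\sigma}]\leq\frac{\sum_im_i}{m_j}\leq4N^3 .
\]

Put $\omega_{ik}=1$ for $k\in\Nb_i$ and $\omega_{ii}=1/a_i-d_i$. By {\bf(S1)}, these numbers are at least $1$, and their sum over $k$ is $1/a_i$. Multiplication by $\mK_i$ changes only $f_i$, whose new value $v_i$ satisfies
\begin{equation}\label{eq:v}
v_i^\sigma=a_i\sum_{k\in\Nb_i\cup\{i\}}\omega_{ik}f_k^\sigma .
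\end{equation}
Let $r_i=(v_i-f_i)/a_i$ and $\Lambda_i=p_iZ$. This update multiplies $Z$ by $1+r_i/\Lambda_i$. With $\psi(u)=u/(1+u)$, the supermartingale property is equivalent to
\begin{equation}\label{eq:goal}
\sum_i\Lambda_i\,\psi(r_i/\Lambda_i)\geq0 .
\end{equation}
Let $\nu_i=m_if_i/Z$, so that $\sum_i\nu_i=1$. We have $d_i\leq1/a_i$, and {\bf(S2)} gives $p_im_k\geq1/2$ for $k\in\Nb_i$. Hence
\begin{equation}\label{eq:size}
d_if_i\leq\nu_i\Lambda_i,\qquad\sum_{k\in\Nb_i}f_k\leq2\Lambda_i .
\end{equation}

\subsection{Splitting each increment into a flux and a gain}

Let $\eta=1/400$. By (\ref{eq:sigma}), $\sigma\geq4/\eta$ and $\vartheta^{1/\sigma}=\mathrm e^{-\eta/6}\geq1-\eta/2$. For neighbors $i$ and $k$, let $F_{ik}=\max(f_i,f_k)$, and let $\phi_{ik}$ be the point of $[-\eta F_{ik},\eta F_{ik}]$ closest to $f_k-f_i$. Set $H_{ik}=\phi_{ik}^2/F_{ik}$, with $0/0=0$. Then $\phi$ is antisymmetric and $H$ is symmetric. The fluxes $\ell_i=\sum_{k\in\Nb_i}\phi_{ik}$ satisfy
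\begin{equation}\label{eq:l}
\sum_i\ell_i=0,\qquad|\ell_i|\leq2\eta\Lambda_i .
\end{equation}
The bound follows from (\ref{eq:size}), because $-\eta f_i\leq\phi_{ik}\leq\eta f_k$.

Call a neighbor $k$ of $i$ \emph{steep} if $f_k>2f_i$; then $\phi_{ik}=\eta f_k$. Let $S_i$ be the sum of $\phi_{ik}$ over the steep neighbors of $i$, and define the gain
\[
\Gamma_i=\max\Big\{\frac{S_i}{4\eta},\ \max_{k\in\Nb_i}\frac{H_{ik}}{24\eta}\Big\}.
\]
By (\ref{eq:size}), $S_i\leq2\eta\Lambda_i$ and $H_{ik}\leq2\eta^2\Lambda_i$. Thus $0\leq\Gamma_i\leq\Lambda_i/2$.

\begin{lemma}\label{lem:gain}
For every $i$, $r_i\geq\ell_i+\Gamma_i$.
\end{lemma}

\begin{IEEEproof}
Write $v=v_i$. If $v=0$, all three terms vanish, so assume $v>0$. For $k\in\Nb_i\cup\{i\}$, put $\tilde f_k=f_i+\phi_{ik}$, with $\phi_{ii}=0$, and $\delta_k=|\tilde f_k-v|$. By (\ref{eq:v}),
\[
r_i-\ell_i=\sum_k\omega_{ik}\tau_k,\qquad\tau_k=v-\tilde f_k+\frac v\sigma\big((f_k/v)^\sigma-1\big).
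\]
For $u\geq0$, let
\[
\chi(u)=v-u+\frac v\sigma\big((u/v)^\sigma-1\big)=\int_v^u\big((y/v)^{\sigma-1}-1\big)\,dy .
\]
The integrand has the sign of $y-v$. As $\sigma-1\geq1/\eta$, its modulus is at least $\frac12\min\{1,|y-v|/(\eta v)\}$. Hence $\chi(u)\geq\frac14\min\{|u-v|,(u-v)^2/(\eta v)\}$. We claim that
\begin{equation}\label{eq:tau}
\tau_k\geq\tfrac14\min\{\delta_k,\ \delta_k^2/(\eta v)\} .
\end{equation}
If $\tilde f_k\leq f_k$, this follows from $\tau_k\geq\chi(\tilde f_k)$. Otherwise $\tilde f_k=(1-\eta)f_i$. Since $v\geq\vartheta^{1/\sigma}f_i\geq(1-\eta/2)f_i$, we then have $\tilde f_k\leq(1-\eta/2)v$. Therefore $\delta_k\geq\eta v/2\geq2v/\sigma$ and $\tau_k\geq\delta_k-v/\sigma\geq\delta_k/2$. This proves (\ref{eq:tau}). In particular, all the $\tau_k$ are non-negative.

For a steep neighbor, $\tau_k=\chi(f_k)+f_k-\tilde f_k\geq f_k/4$. Summing over such neighbors gives $r_i-\ell_i\geq S_i/(4\eta)$.

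For any neighbor $k$, let $\delta=\max(\delta_i,\delta_k)$. Then $\delta\geq|\phi_{ik}|/2$ and $v\leq f_i+\delta$. If $\phi_{ik}\neq0$, Eq.~(\ref{eq:tau}) and $\omega_{ii},\omega_{ik}\geq1$ give
\[
r_i-\ell_i\geq\frac14\,\frac{\delta^2}{\delta+\eta f_i}\geq\frac14\,\frac{\phi_{ik}^2/4}{|\phi_{ik}|/2+\eta f_i}\geq\frac{H_{ik}}{24\eta}.
\]
If $\phi_{ik}=0$, then $H_{ik}=0$ and the same bound holds.
\end{IEEEproof}

\subsection{The gains compensate for the concavity}

For $|u|\leq2\eta$ and $0\leq b\leq1/2$,
\[
\psi(u+b)=u-\frac{u^2}{1+u}+\frac b{(1+u)(1+u+b)}\geq u-2u^2+\frac b2 .
\]
As $\psi$ is increasing, Lemma~\ref{lem:gain} and (\ref{eq:l}) yield
\begin{equation}\label{eq:last}
\sum_i\Lambda_i\,\psi(r_i/\Lambda_i)\geq\frac12\sum_i\Gamma_i-2\sum_i\frac{\ell_i^2}{\Lambda_i}.
\end{equation}
We use $\ell_i^2\leq2S_i^2+2(\ell_i-S_i)^2$. First, $S_i^2/\Lambda_i\leq2\eta S_i\leq8\eta^2\Gamma_i\leq\eta\Gamma_i$. Second, a neighbor $k$ that is not steep has $F_{ik}\leq2f_i$. Moreover $H_{ik}=H_{ki}\leq24\eta\Gamma_k$. The Cauchy--Schwarz inequality and (\ref{eq:size}) then give
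\[
(\ell_i-S_i)^2\leq2d_if_i\sum_{k\in\Nb_i}H_{ik}\leq48\eta\,\nu_i\Lambda_i\sum_{k\in V}\Gamma_k .
\]
Since $\sum_i\nu_i=1$, we obtain $\sum_i\ell_i^2/\Lambda_i\leq98\eta\sum_i\Gamma_i$. The right-hand side of (\ref{eq:last}) is at least $(\frac12-196\eta)\sum_i\Gamma_i\geq0$. This proves (\ref{eq:goal}), and hence Proposition~\ref{prop:w}.

\end{document}
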